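# Optimistic Regret Bounds for Contextual Bandits with Any Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial contextual bandits with loss predictors, a model due to Wei, Luo and Agarwal (2020). Without contexts, predictions with total squared error $\mathcal E$ reduce the regret to order $\sqrt{\mathcal E}$. With contexts, some policy classes force an extra factor of $T^{1/4}$. We determine what happens for every policy class in terms of its *chain length* $\kappa$. For $N$ policies, $K$ actions and $T\ge\kappa^2$ rounds, the minimax regret is $\sqrt{\mathcal E}+\min\{\kappa,\sqrt{\kappa\mathcal E}\}$ up to logarithmic factors. Without knowing $\mathcal E$, our algorithm has regret $O(\sqrt{\mathcal E\log N}+\kappa\log N\log(KT))$. Its regularizer builds on the Tsallis-Shannon entropy of Erez and Koren (2021), which weights the entropy inside each clique of a fixed partition by a negative power of the clique's mass. Our main technical contribution is a convex function with curvature of this kind for the overlapping cliques of all contexts at once, whose range depends on $\kappa$ rather than on the number of contexts.

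## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, chooses one of $K$ actions, and observes the loss of that action only. It competes with the best of $N$ policies, each of which maps contexts to actions. Over $T$ rounds, Exp4 guarantees regret $O(\sqrt{KT\log N})$ (Auer et al., 2002). In practice the learner often also has a model that predicts the losses, and accurate predictions ought to lower the regret.

Without contexts, they do. If the predictions have total squared error $\mathcal E$, optimistic algorithms replace $T$ by $\mathcal E$ in the regret bound (Rakhlin and Sridharan, 2013; Wei and Luo, 2018). Wei, Luo and Agarwal (2020) showed that contexts change this in three ways. Suppressing factors of $K$ and $\log N$:

- When $\mathcal E$ is known, the optimal regret is $\min\{\sqrt T,\sqrt{\mathcal E}\,T^{1/4}\}$.
- When $\mathcal E$ is unknown, this rate is unattainable. They obtain $\sqrt{\mathcal E}\,T^{1/3}$.
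- With $M$ candidate predictors, the regret must depend polynomially on $M$.

These lower bounds use specially built policy classes, so they leave open what is possible for a given class. One can avoid the powers of $T$ by treating each policy as an arm, but the regret is then polynomial in $N$, which is typically exponentially large. We ask which policy classes admit $\sqrt{\mathcal E}$-type regret, and what the optimal rate is for each class.

### 1.1 Our contributions

The answer depends on one combinatorial parameter. Call the set of policies that choose action $a$ on context $x$ a *clique*. The *chain length* $\kappa$ of a class is the length of the longest sequence of cliques in which no clique is contained in the union of its predecessors.

**Theorem (main, informal).** *For every finite policy class and all $T\ge\kappa^2$ and $\mathcal E\le T$, the minimax regret is*
$$\widetilde\Theta\Big(\sqrt{\mathcal E}+\min\big\{\kappa,\sqrt{\kappa\mathcal E}\big\}\Big),$$
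*where the hidden factors are logarithmic in $N$, $K$ and $T$. For every $T$, Algorithm 1 has regret $O\big(\sqrt{\mathcal E\log N}+\kappa\log N\log(KT)\big)$ without knowing $\mathcal E$.*

The regret therefore has three regimes. It grows as $\sqrt{\kappa\mathcal E}$ until $\mathcal E=\kappa$, stays at $\kappa$ until $\mathcal E=\kappa^2$, and then grows as $\sqrt{\mathcal E}$. For $T<\kappa^2$ the formula holds with $\sqrt T$ in place of $\kappa$, up to a factor $\sqrt{K\log N}$, and becomes the rate of Wei, Luo and Agarwal. For infinite classes we obtain a dichotomy: regret $\operatorname{polylog}(T)\sqrt{1+\mathcal E}$ is attainable if and only if $\kappa$ is finite.

As an example, parities on $r$ bits have $N=2^r$ and $\kappa\le r+1$. Our bound is $O(\sqrt{r\mathcal E}+r^2\log T)$, whereas the earlier bounds contain either a power of $T$ or a term exponential in $r$.

The same algorithm has three further consequences. It handles $M$ predictors with logarithmic dependence on $M$. It replaces $N$ by $\kappa$ in the $\widetilde O(N+\sqrt T)$ bound of Erez et al. (2024) for bandit multiclass classification. It also has a best-of-all-worlds guarantee under adversarial contexts.

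Two questions remain. The $\kappa$-terms of our upper and lower bounds differ by a factor of up to $\log N\log(KT)$, and we do not know how much of it is necessary. Also, like Exp4, our algorithm keeps a weight for each policy, and we do not have an oracle-efficient version.

### 1.2 Overview of main ideas and techniques

We use optimistic Follow-the-Regularized-Leader (FTRL) over distributions $p$ on policies. Playing an action reveals the loss of every policy in the corresponding clique $S$. The importance-weighted estimate of the prediction error is then as large as $1/p(S)$, and it can have either sign. The Shannon entropy controls the variance of this estimate well on average, but a large negative estimate destabilizes it. To absorb such an estimate, we want curvature of order $1/(p_\pi\,p(S))$ in each coordinate $\pi\in S$. The usual log-barrier has this curvature, but it adds a term linear in $N$ to the regret.

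Erez and Koren (2021) faced a similar requirement for feedback graphs. Given a fixed partition into cliques, they multiply the Shannon entropy inside each clique by a power of the clique's mass, and restore convexity with a linear shift. The resulting Tsallis-Shannon entropy has curvature of order $1/(p_\pi\sqrt{p(S)})$, and its range depends only polylogarithmically on $N$. We adopt their design of an entropy weighted by clique mass, with exponent $1$ in place of $1/2$.

The new difficulty is that each context induces a different partition. Adding one regularizer per context would cost the number of contexts. We therefore take a *maximum* over chains. At a scale $\gamma$, a chain earns about $\log N$ for each of its cliques, and pays the entropy of the policies it covers, weighted by $1/\gamma$. The maximum of this score is convex in $p$ and is $O(\kappa\log N)$.

The weighted entropy of a clique of mass at most $\gamma$ is smaller than the reward for adding that clique. Hence *a maximizing chain covers every such clique*, however many there are. Summing over dyadic scales gives the required curvature for all contexts simultaneously. Section 3 constructs this function, and Sections 4 and 5 use it.

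### 1.3 Additional related work

Bubeck, Cohen and Li (2018) stabilized the Shannon entropy by adding a log-barrier, and Erez et al. (2024) applied this over policies. Lee, Luo and Zhang (2020) used barriers at the level of cliques of a fixed graph. The form of our data-dependent bound and the shift of the loss estimates follow Wei and Luo (2018). Di and Gu (2026) use a weighted entropy for corrupted linear bandits. As in our work, their weights come from an inner optimization and are held fixed in the stability analysis, although their inner problem is a log-determinant program.

Chain length appears in the theory of code sparsification (Brakensiek and Guruswami, 2025). For two actions it equals one plus the policy eluder dimension of Foster et al. (2021), who showed that this dimension must be bounded for logarithmic regret under adversarial contexts. Jia et al. (2024) and Pacchiano (2024) relate variance-dependent regret to the eluder dimension of a class of reward functions. They assume that the class contains the true mean reward, whereas our losses are arbitrary.

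Small-loss bounds, which correspond to a prediction that always lies below the loss, hold for every finite class (Allen-Zhu, Bubeck and Li, 2018). Dann, Wei and Zimmert (2023) give best-of-both-worlds bounds for contextual bandits in terms of the gap between policies.

## 2 Preliminaries

Let $\mathcal X$ be a set of contexts and let $\Pi$ be a class of $N\ge2$ policies $\pi:\mathcal X\to[K]$. The class is finite except where stated otherwise, and the horizon $T\ge2$ is known.

**Feedback model:** In round $t$ the environment chooses a context $x_t$, a prediction $m_t\in[0,1]^K$ and a loss vector $\ell_t\in[0,1]^K$. These may be random and may depend on earlier rounds. The learner sees $x_t$ and $m_t$, draws an action $a_t$, and observes $\ell_t(a_t)$.

**Prediction error:** We write
$$\epsilon_t=\ell_t-m_t,\qquad \mathcal E_T=\mathbb E\sum_{t=1}^T\|\epsilon_t\|_2^2 .$$
Wei, Luo and Agarwal use $\|\epsilon_t\|_\infty^2$, which differs by a factor of at most $K$. In our lower bounds each $\epsilon_t$ has at most one nonzero coordinate, so they hold under both conventions.

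**Regret:** We bound the pseudo-regret
$$\mathcal R_T=\sup_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(\pi(x_t))\big).$$
The minimax regret $\mathcal R^\star(\Pi,T,\mathcal E)$ is the infimum over learners of the supremum of $\mathcal R_T$ over environments with $\mathcal E_T\le\mathcal E$.

**Chain length:** The clique of $(x,a)$ is $S(x,a)=\{\pi\in\Pi:\pi(x)=a\}$. A *chain* of length $n$ is a sequence $(x^1,a^1),\dots,(x^n,a^n)$ for which there are witnesses $\pi^1,\dots,\pi^n\in\Pi$ satisfying
$$\pi^i(x^i)=a^i\qquad\text{and}\qquad \pi^i(x^j)\ne a^j\ \text{ for all } j<i .$$
The chain length $\kappa$ is the supremum of the lengths of chains. It satisfies $2\le\kappa\le N$. Some examples:

- The $K$ constant policies have $\kappa=K$.
- A class of $N$ thresholds on a line has $\kappa=N$.
- An $r$-dimensional linear space of functions $\mathcal X\to\mathbb F_2$ has $\kappa\le r+1$. The policies outside the first $i$ cliques form an affine subspace or the empty set, and this set shrinks with each $i$.
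- A class of $N$ independent uniformly random policies on a finite $\mathcal X$ has $\kappa=O(K\log(NK|\mathcal X|))$ with high probability. There are at most $(NK|\mathcal X|)^n$ candidate chains with witnesses, and each is valid with probability at most $(1-1/K)^{n(n-1)/2}$.

**Additional notation:** We write $\mathcal S$ for the simplex of distributions over $\Pi$, and $p(S)=\sum_{\pi\in S}p_\pi$. Logarithms are natural unless a base is shown. Throughout,
$$A=1+\log(N+1),\qquad J=1+\lceil\log_2(KT)\rceil,\qquad D=\kappa AJ .$$
Thus $\log N\le D=O(\kappa\log N\log(KT))$.

## 3 The Chain Barrier

This section constructs our regularizer. We first treat cliques whose mass is below a given scale, and then combine the scales.

### 3.1 The barrier at a single scale

For $u\ge0$ let
$$\phi(u)=(1+u)\log(1+u)-u\log u,\qquad \phi(0)=0 .$$
This function is nonnegative, increasing and concave, with $\phi''(u)=-1/(u(1+u))$. For small $u$ it behaves like the shifted Shannon term $u-u\log u$.

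The *record* of a chain is the pair $(U,k)$, where $U$ is the union of its cliques and $k$ is its length. The empty chain has record $(\emptyset,0)$. If $(U,k)$ is a record and $S(x,a)\not\subseteq U$, then $(U\cup S(x,a),k+1)$ is also a record, which we call an *extension at $x$*. A family of records is *closed at $x$* if it contains $(\emptyset,0)$ and every extension at $x$ of each of its members. The family of all records is finite and is closed at every context.

For a scale $\gamma>0$, define the score of a record by
$$f^\gamma_{U,k}(p)=Ak-\sum_{\pi\in U}\phi(p_\pi/\gamma).$$

**Lemma 1.** *Let $\mathcal C$ be a family of records that is closed at $x$. The function $p\mapsto\max_{(U,k)\in\mathcal C}f^\gamma_{U,k}(p)$ is convex on $\mathcal S$ and takes values in $[0,A\kappa]$. If $(U,k)$ attains the maximum at $p$, then $S(x,a)\subseteq U$ for every $a$ with $p(S(x,a))\le\gamma$.*

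*Proof.* Each score is convex and at most $A\kappa$, and the empty record has score zero. This proves the first claim.

Now let $S=S(x,a)$ satisfy $p(S)\le\gamma$. Pad the vector $(p_\pi/\gamma)_{\pi\in S}$ with zeros to length $N$. Since $\phi$ is concave and increasing,
$$\sum_{\pi\in S}\phi(p_\pi/\gamma)\le N\phi(1/N)=N\log(1+1/N)+\log(N+1)<A .$$
If $S\not\subseteq U$, then $(U\cup S,k+1)$ belongs to $\mathcal C$. Its score exceeds that of $(U,k)$ by $A-\sum_{\pi\in S\setminus U}\phi(p_\pi/\gamma)>0$, which contradicts maximality. ∎

### 3.2 Deriving the chain barrier

Let $\gamma_j=2^{1-j}$ for $j\in[J]$, so that $\gamma_1=1$ and $\gamma_J\le1/(KT)$. Let $\mathcal C_1,\dots,\mathcal C_J$ be families of records. For $\nu=(\nu_1,\dots,\nu_J)$, where $\nu_j$ is a distribution on $\mathcal C_j$, define
$$\Phi_\nu(p)=\sum_{j=1}^J\mathbb E_{(U,k)\sim\nu_j}\,f^{\gamma_j}_{U,k}(p).$$
The *chain barrier* is
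$$\Phi(p)=\max_\nu\Phi_\nu(p)=\sum_{j=1}^J\max_{(U,k)\in\mathcal C_j}f^{\gamma_j}_{U,k}(p).$$

To see the connection with the Tsallis-Shannon entropy, suppose there is only one context and each $\mathcal C_j$ contains all records. The cliques are then disjoint, and
$$\Phi(p)=\sum_{S}\sum_{j=1}^J\Big[A-\sum_{\pi\in S}\phi(p_\pi/\gamma_j)\Big]_+,$$
where $S$ ranges over the nonempty cliques. The entropy of $S$ is switched on at every scale above $p(S)$, so its weight grows as the clique's mass falls.

In general $\Phi$ is not smooth, so we express its curvature through the functions $\Phi_\nu$ that touch it from below. Each $\Phi_\nu$ is a constant plus a sum of convex functions of single coordinates, and
$$\frac{\partial^2\Phi_\nu}{\partial p_\pi^2}(p)=\sum_{j=1}^J\frac{\nu_j(\pi\in U)}{p_\pi(\gamma_j+p_\pi)} .\tag{1}$$

**Lemma 2.** *Suppose every $\mathcal C_j$ is closed at $x$. Then $\Phi$ is convex and $0\le\Phi\le D$ on $\mathcal S$. If $p\in\mathcal S$ has full support and $\Phi_\nu(p)=\Phi(p)$, then for every action $a$ and every $\pi\in S(x,a)$,*
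$$\frac{\partial^2\Phi_\nu}{\partial p_\pi^2}(p)\ \ge\ \frac1{p_\pi\,\big(3p(S(x,a))+\gamma_J\big)} .$$

*Proof.* The first claim follows by summing Lemma 1 over the scales.

For the second, write $S=S(x,a)$ and let $\gamma_j$ be the smallest scale that is at least $p(S)$. Either $j=J$ or $\gamma_j<2p(S)$. In both cases $\gamma_j+p_\pi\le3p(S)+\gamma_J$. Since $\Phi_\nu(p)=\Phi(p)$, the distribution $\nu_j$ is supported on maximizers at $p$. Lemma 1 therefore gives $\nu_j(\pi\in U)=1$. Keeping only the $j$-th term of (1) proves the claim. ∎

## 4 Algorithm and Main Results

Our algorithm is optimistic FTRL. Its regularizer combines the chain barrier with the negative Shannon entropy
$$\Psi(p)=\log N+\sum_\pi p_\pi\log p_\pi\ \in[0,\log N].$$

> **Algorithm 1: Optimistic FTRL with the chain barrier**
>
> **Input:** the horizon $T$ and the chain length $\kappa$. Initialize $\widehat L_0=0$.
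>
> For $t=1,\dots,T$:
>
> 1. Observe $x_t$ and $m_t$. Set $\mu_{t,\pi}=m_t(\pi(x_t))$ and $\beta_t=\big(144D^2+14\sum_{s<t}z_s\big)^{1/2}$.
> 2. For each $j\in[J]$, choose a family of records $\mathcal C_{t,j}$ that is closed at $x_t$ and, if $t>1$, contains the support of $\nu_{t-1,j}$.
> 3. With $\nu$ ranging over distributions on these families, compute a saddle point $(p_t,\nu_t)$ of
> $$\min_{p\in\mathcal S}\max_\nu\ (\widehat L_{t-1}+\mu_t)\cdot p+\beta_t\Big(\frac{\Psi(p)}{\log N}+\frac{\Phi_\nu(p)}D\Big).$$
> 4. Draw $a_t$ from $q_t(a)=(1-\frac1T)\,p_t(S(x_t,a))+\frac1{KT}$, and observe $\ell_t(a_t)$.
> 5. Set $\widehat L_t=\widehat L_{t-1}+\mu_t+g_t$, where
> $$g_{t,\pi}=\frac{\epsilon_t(a_t)}{q_t(a_t)}\,\mathbb I\{\pi(x_t)=a_t\},\qquad z_t=\epsilon_t(a_t)^2\,\big(1-q_t(a_t)\big)\min\Big\{\frac{\log N}{q_t(a_t)},\,D\Big\}.$$

The objective in step 3 is continuous, convex in $p$ and affine in $\nu$, and both domains are compact and convex. A saddle point therefore exists. Any upper bound on $\kappa$ may be used in its place, with the corresponding value of $D$.

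The simplest choice in step 2 is the family of all records. A more economical choice, which we call *lazy*, is the smallest family that step 2 allows. It evaluates policies only on contexts that have already appeared.

The lazy choice also keeps step 3 small. The distribution $\nu_{t-1,j}$ enters the objective through $N+1$ expectations, so by Carathéodory's theorem its support can be reduced to $N+2$ records. The cliques of one context are disjoint, so the best score among $(U,k)$ and its repeated extensions at $x$ is
$$f^\gamma_{U,k}(p)+\sum_{a:\,S(x,a)\not\subseteq U}\Big[A-\sum_{\pi\in S(x,a)\setminus U}\phi(p_\pi/\gamma)\Big]_+ .$$
Step 3 is then a convex program of size polynomial in $N$, $K$ and $\log T$. We assume that it is solved exactly.

**Theorem 1.** *Against every environment, Algorithm 1 satisfies*
$$\mathcal R_T\le 61D+19\sqrt{\mathbb E\sum_{t=1}^Tz_t}.$$
*In particular,*
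$$\mathcal R_T\le61D+19\sqrt{\min\Big\{\mathcal E_T\log N,\ \ D\,\mathbb E\sum_{t=1}^T\epsilon_t(a_t)^2\Big\}} .\tag{2}$$

When the error is known, a rescaling improves (2) for small $\mathcal E$. The resulting bound is tight for every class, up to the factors stated below.

**Theorem 2.** *Let $0<\mathcal E\le T$, $n=\min\{\kappa-1,\lfloor\sqrt T\rfloor\}$ and $B=\min\{D,\sqrt{KT\log N}\}$. Then*
$$\frac1{11}\Big(\sqrt{\mathcal E}+\min\{n,\sqrt{n\mathcal E}\}\Big)\ \le\ \mathcal R^\star(\Pi,T,\mathcal E)\ \le\ 19\sqrt{\mathcal E\log N}+245\min\{B,\sqrt{B\mathcal E}\}.$$

The two sides are within a factor $O(\log N\log(KT))$ when $T\ge\kappa^2$, and within a factor $O(\sqrt{K\log N})$ otherwise.

When the error is unknown, an additive term of order $\kappa$ is the price of any regret bound that is sublinear in the error at long horizons.

**Theorem 3.** *Let $1\le n\le\kappa-1$ be an integer. Suppose a learner has $\mathcal R_T<n/4$ whenever $\mathcal E_T=0$. Then for every integer $1\le\tau\le T/n$ there is an environment with $\mathcal E_T=\tau$ on which it has $\mathcal R_T\ge\tau/4$.*

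The characterization extends to infinite classes.

**Corollary 4.** *Let $\Pi$ be any class of at least two policies, finite or not, and consider environments fixed in advance. If $\kappa<\infty$, there is a learner that does not know $\mathcal E_T$ and has*
$$\mathcal R_T=O\Big(\kappa^2\log^2(KT)+\sqrt{\kappa\,\mathcal E_T\log(KT)}\Big).$$
*If $\kappa=\infty$, every learner has regret $\Omega(T^{1/4})$ on some environment with $\mathcal E_T\le1$.*

Finally, different choices of the predictions give the following bounds.

**Corollary 5.**

*(a) Many predictors. Suppose $M$ predictions $m^1_t,\dots,m^M_t\in[0,1]^K$ are shown in each round, and let $\mathcal E^\star=\min_i\mathbb E\sum_t\|\ell_t-m_t^i\|_\infty^2$. Then regret $O\big(D+\sqrt{D(\mathcal E^\star+\log M)}\big)$ is attainable.*

*(b) Multiclass classification. If each $\ell_t$ is the zero-one loss of a single correct label, then regret $O(D+\sqrt{T\log N})$ is attainable.*

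*(c) Best of all worlds. With $m_t=0$, Algorithm 1 always has regret $O(D+\sqrt{KT\log N})$. Suppose in addition that the losses are corrupted versions of vectors $\tilde\ell_t\in[0,1]^K$, with $C=\mathbb E\sum_t\|\ell_t-\tilde\ell_t\|_\infty$. Suppose also that for some $\pi^\star\in\Pi$ and $\Delta\in(0,1]$, given the past and $x_t$, the mean of $\tilde\ell_t(a)-\tilde\ell_t(\pi^\star(x_t))$ is at least $\Delta$ for every $a\ne\pi^\star(x_t)$. Then its regret is $O\big(D/\Delta+\sqrt{DC/\Delta}\big)$.*

We prove Theorem 1 next. Theorems 2 and 3 are proved in Appendix B, and the corollaries in Appendix C.

## 5 Proof of Theorem 1

Let $\Phi_t$ be the chain barrier of the families used in round $t$, and define
$$R_t=\frac\Psi{\log N}+\frac{\Phi_t}D,\qquad \bar R_t=\frac\Psi{\log N}+\frac{\Phi_{\nu_t}}D,\qquad F_t(p)=(\widehat L_{t-1}+\mu_t)\cdot p+\beta_t\bar R_t(p).$$
We use three facts.

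1. By Lemma 2, $0\le R_t\le2$. Also $\bar R_t\le R_t$, and step 2 ensures that $\bar R_{t-1}\le R_t$.
2. By the saddle point property, $p_t$ minimizes $F_t$ over $\mathcal S$, and $\bar R_t(p_t)=R_t(p_t)$.
3. The distribution $p_t$ has full support, because the derivative of $F_t$ in a coordinate tends to $-\infty$ at zero and is finite elsewhere.

Define the stability term
$$s_t=\max_{p\in\mathcal S}\big\{g_t\cdot(p_t-p)-F_t(p)+F_t(p_t)\big\}.$$

**Bounding the penalty term:** The usual FTRL decomposition remains valid although the families change between rounds.

**Lemma 3.** *For every $\pi\in\Pi$,*
$$\sum_{t=1}^T(\mu_t+g_t)\cdot p_t-\widehat L_{T,\pi}\le2\beta_T+\sum_{t=1}^Ts_t .$$

*Proof.* Let $V_0=0$ and $V_t=\min_{p\in\mathcal S}\{\widehat L_t\cdot p+\beta_t\bar R_t(p)\}$. The expression being minimized is $F_t(p)+g_t\cdot p$, so
$$V_t=F_t(p_t)+g_t\cdot p_t-s_t .$$
For $t>1$, facts 1 and 2 and the monotonicity of $\beta_t$ give
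$$V_{t-1}\le\widehat L_{t-1}\cdot p_t+\beta_{t-1}\bar R_{t-1}(p_t)\le\widehat L_{t-1}\cdot p_t+\beta_tR_t(p_t)=F_t(p_t)-\mu_t\cdot p_t .$$
The same bound holds for $t=1$ because $R_1\ge0$. Subtracting, we get $(\mu_t+g_t)\cdot p_t\le V_t-V_{t-1}+s_t$.

Sum this over $t$. Evaluating the objective that defines $V_T$ at the point mass on $\pi$ gives $V_T\le\widehat L_{T,\pi}+2\beta_T$, and the claim follows. ∎

**Bounding the stability term:** Here we use the curvature of the chain barrier. We need the following one-dimensional inequality, which is proved in Appendix A. Write $D_h(y',y)=h(y')-h(y)-h'(y)(y'-y)$.

**Lemma 4.** *Let $h$ be continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$. Suppose that $h''$ is positive and nonincreasing, and that $y^2h''(y)$ is nondecreasing. If $y>0$ and $|g|\le\frac12yh''(y)$, then for all $y'\ge0$,*
$$g\,(y-y')-D_h(y',y)\le g^2/h''(y).$$

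**Lemma 5.** *In every round, $s_t\le14z_t/\beta_t$.*

*Proof.* Up to a constant, $\beta_t\bar R_t(p)=\sum_\pi h_\pi(p_\pi)$. By (1), each $h_\pi''(y)$ is a positive multiple of $1/y$ plus a nonnegative combination of the functions $1/(y(\gamma_j+y))$. Hence $h_\pi$ satisfies the assumptions of Lemma 4.

Since $T\ge2$ and $\gamma_J\le1/(KT)$, every action $a$ satisfies
$$p_t(S(x_t,a))\le2q_t(a),\qquad 3p_t(S(x_t,a))+\gamma_J\le6q_t(a).$$
Lemma 2 applies by facts 2 and 3. For $\pi\in S(x_t,a)$ it gives
$$p_{t,\pi}\,h_\pi''(p_{t,\pi})\ \ge\ \beta_t\Big(\frac1{\log N}+\frac1{6Dq_t(a)}\Big)\ \ge\ \frac{\beta_t}{\min\{\log N,\ 6Dq_t(a)\}} .\tag{3}$$
Because $\beta_t\ge12D$, the right-hand side is at least $2/q_t(a)$.

Write $\epsilon=\epsilon_t(a_t)$ and $q=q_t(a_t)$, and let $\tilde g=g_t-\epsilon\mathbf 1$. This shift does not change $g_t\cdot(p_t-p)$ for $p\in\mathcal S$. We have $\tilde g_\pi=\epsilon(1-q)/q$ on $S(x_t,a_t)$ and $\tilde g_\pi=-\epsilon$ elsewhere. Therefore, for $\pi\in S(x_t,a)$,
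$$|\tilde g_\pi|\le\frac1{q_t(a)}\le\tfrac12\,p_{t,\pi}\,h''_\pi(p_{t,\pi}).$$

First-order optimality of $p_t$ gives $F_t(p)-F_t(p_t)\ge\sum_\pi D_{h_\pi}(p_\pi,p_{t,\pi})$. Applying Lemma 4 in each coordinate, and then (3), we obtain
$$
\begin{aligned}
\beta_ts_t&\le\sum_{a=1}^K\ \sum_{\pi\in S(x_t,a)}p_{t,\pi}\,\tilde g_\pi^2\,\min\{\log N,\ 6Dq_t(a)\}\\
&\le2q\cdot\frac{\epsilon^2(1-q)^2}{q^2}\cdot\min\{\log N,\ 6Dq\}+2(1-q)\,\epsilon^2\log N\\
&\le12z_t+2z_t .
\end{aligned}
$$
The last step uses $1-q\le1$ for the first term and $\log N\le\min\{(\log N)/q,\,D\}$ for the second. ∎

**Concluding the proof:** By definition, $14z_t=\beta_{t+1}^2-\beta_t^2$. Since $z_t\le D$ and $\beta_t\ge12D$, we also have $\beta_{t+1}\le2\beta_t$. Lemma 5 then gives
$$\sum_{t=1}^Ts_t\le\sum_{t=1}^T(\beta_{t+1}-\beta_t)\Big(1+\frac{\beta_{t+1}}{\beta_t}\Big)\le3\beta_{T+1}.$$

Condition on everything that precedes the draw of $a_t$. The mean of $\mu_{t,\pi}+g_{t,\pi}$ is then $\ell_t(\pi(x_t))$. The mean of $\ell_t(a_t)$ is at most $\sum_\pi p_{t,\pi}\ell_t(\pi(x_t))+1/T$. Taking expectations in Lemma 3 and using Jensen's inequality,
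$$\mathcal R_T\le1+5\,\mathbb E\beta_{T+1}\le1+60D+5\sqrt{14\,\mathbb E\sum_tz_t}\le61D+19\sqrt{\mathbb E\sum_tz_t}.$$

To obtain (2), note first that $z_t\le D\epsilon_t(a_t)^2$. Second, the conditional mean of $z_t$ is at most
$$\sum_aq_t(a)\,\epsilon_t(a)^2\,\frac{\log N}{q_t(a)}=\|\epsilon_t\|_2^2\log N .$$
This completes the proof. ∎

## A Stability: Technical Proof

*Proof of Lemma 4.* By continuity we may assume $y'>0$.

If $y'\le y$, then $h''\ge h''(y)$ on $[y',y]$, so $D_h(y',y)\ge\frac12h''(y)(y-y')^2$. The expression to be bounded is then at most $g^2/(2h''(y))$.

If $y'>y$, set
$$c=y^2h''(y),\qquad r=y'/y-1,\qquad u=|g|y/c\le\tfrac12 .$$
For $v\ge y$ we have $h''(v)\ge c/v^2$. Integrating twice gives $D_h(y',y)\ge c\,(r-\log(1+r))$. Therefore
$$g(y-y')-D_h(y',y)\le c\max_{r\ge0}\{ur-r+\log(1+r)\}=c\,\big(-u-\log(1-u)\big)\le cu^2 .$$
Finally, $cu^2=g^2/h''(y)$. ∎

## B Proof of the Minimax Bounds

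### B.1 Lower bounds

The following construction adapts the idea behind the lower bound of Wei, Luo and Agarwal (2020) to an arbitrary chain. It does not require $\Pi$ to be finite.

**Lemma 6.** *Suppose $\Pi$ has a chain of length $n+1$, where $n\ge1$. Let $\tau\ge1$ be an integer with $n\tau\le T$, and let $0<\sigma\le\frac12$. For every learner, at least one of the following holds:*

1. *$\mathcal R_T\ge\sigma n/2$ on some deterministic instance with $\mathcal E_T=0$.*
2. *$\mathcal R_T\ge\sigma\tau/2$ on some deterministic instance with $\mathcal E_T=4\sigma^2\tau$.*

*Proof.* Let $(x^i,a^i)_{i\le n+1}$ be the chain and $(\pi^i)_{i\le n+1}$ its witnesses. Divide the first $n\tau$ rounds into $n$ blocks of length $\tau$.

In instance $0$, block $i$ has context $x^i$. The prediction is $2\sigma$ for action $a^i$ and $\sigma$ for every other action, and the losses equal the predictions. After the last block, all losses and predictions are zero.

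For $i\in[n]$, instance $i$ agrees with instance $0$ through block $i$, except that $a^i$ has loss $0$ during block $i$. After that block, all losses and predictions are zero. Its error is $4\sigma^2\tau$.

Let $\rho_i$ be the probability, in instance $0$, that the learner plays $a^i$ at least once in block $i$. In instance $0$, the policy $\pi^{n+1}$ has the smallest possible loss in every round. The regret is therefore at least $\sigma\sum_i\rho_i$.

In instance $i$, the policy $\pi^i$ has the smallest possible loss in every round. Through block $i$, the learner's observations are the same as in instance $0$ until it first plays $a^i$ in that block. The regret is therefore at least $\sigma\tau(1-\rho_i)$.

Either every $\rho_i$ is at least $1/2$, which gives the first case, or some $\rho_i$ is smaller, which gives the second. ∎

*Proof of Theorem 3.* Apply Lemma 6 with $\sigma=1/2$. The assumption rules out the first case. ∎

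*Proof of the lower bound in Theorem 2.* Apply Lemma 6 with $\tau=n$ and $\sigma=\frac12\min\{1,\sqrt{\mathcal E/n}\}$. Every instance has error at most $\mathcal E$, so
$$\mathcal R^\star\ge\tfrac14\min\{n,\sqrt{n\mathcal E}\}.\tag{4}$$

Next, choose policies $\pi,\pi'$ and a context $x$ with $\pi(x)\ne\pi'(x)$. Present $x$ in every round, and predict $1/2$ for every action. Let $\sigma=\frac12\sqrt{\mathcal E/T}$ and let $\xi_1,\dots,\xi_T$ be independent uniform signs. Action $\pi(x)$ has loss $\frac12+\sigma\xi_t$, and every other action has loss $1/2$. Each sign sequence defines an instance with error $\mathcal E/4$.

Let $Z=\sum_t\xi_t$. Averaged over the signs, the learner's loss is $T/2$, and the loss of the better of $\pi$ and $\pi'$ is $T/2-\frac\sigma2\mathbb E|Z|$. Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{T/3}.$$
Hence $\mathcal R^\star\ge\sqrt{\mathcal E}/7$. Adding seven times this inequality to four times (4) proves the claim. ∎

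### B.2 Upper bound for known error

Exp4 has pseudo-regret at most $\sqrt{2KT\log N}$ for losses in $[0,1]$ (Auer et al., 2002; see Bubeck and Cesa-Bianchi, 2012, Chapter 4). Let the *base learner* be Algorithm 1 if $B=D$, and Exp4 otherwise. In both cases,
$$\mathcal R_T\le61B+19\sqrt{\mathcal E_T\log N}.\tag{5}$$
This proves the upper bound in Theorem 2 when $\mathcal E\ge B$.

For $\mathcal E<B$, we run the base learner on a rescaled problem, using the action remapping idea of Wei, Luo and Agarwal (2020). Let $\sigma=\sqrt{\mathcal E/B}$. Define $\bar\ell_t(a)$ as $m_t(a)$ plus the projection of $\epsilon_t(a)$ onto $[-\sigma,\sigma]$. Then
$$|\ell_t(a)-\bar\ell_t(a)|=\big[|\epsilon_t(a)|-\sigma\big]_+\le\frac{\epsilon_t(a)^2}{4\sigma} .\tag{6}$$

Let $b_t$ minimize $m_t$. Call an action $a$ *kept* if $m_t(a)\le m_t(b_t)+2\sigma$. Define a simulated prediction and loss by
$$\big(m'_t(a),\ell'_t(a)\big)=\begin{cases}\big(m_t(a),\ \bar\ell_t(a)\big)&\text{if $a$ is kept,}\\[2pt] \big(m_t(b_t)+\sigma,\ m_t(b_t)+\sigma\big)&\text{otherwise.}\end{cases}$$
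These values lie in the known interval $[m_t(b_t)-\sigma,\ m_t(b_t)+3\sigma]$, which we map affinely onto $[0,1]$ for the base learner. The error of the rescaled problem is at most $\mathcal E/(16\sigma^2)$.

When the base learner proposes $a'_t$, we play $a_t=a'_t$ if it is kept, and $a_t=b_t$ otherwise. In both cases we can compute $\ell'_t(a'_t)$ and return it as feedback.

If $a$ is not kept, then $\bar\ell_t(b_t)\le\ell'_t(a)\le\bar\ell_t(a)$. It follows that, for every $\pi$,
$$\bar\ell_t(a_t)-\bar\ell_t(\pi(x_t))\le\ell'_t(a'_t)-\ell'_t(\pi(x_t)).$$
Apply (5) to the rescaled problem, and apply (6) to both $a_t$ and $\pi(x_t)$. This gives
$$\mathcal R_T\le4\sigma\Big(61B+19\sqrt{\frac{\mathcal E\log N}{16\sigma^2}}\Big)+\frac{\mathcal E}{2\sigma}\le245\sqrt{B\mathcal E}+19\sqrt{\mathcal E\log N},$$
which completes the proof of Theorem 2. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 4 (Infinite classes)

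If $\kappa=\infty$, apply Lemma 6 with $n=\tau=\lfloor\sqrt T\rfloor$ and $\sigma=1/(2\sqrt n)$. The error is at most $1$, and the regret is at least $\sqrt n/4$.

If $\kappa<\infty$, we replace $\Pi$ by finitely many experts, following Ben-David, Pál and Shalev-Shwartz (2009). An expert is specified by at most $\kappa-1$ instructions. Each instruction is a pair of a round and an action, and the rounds are distinct. There are at most $(KT+1)^{\kappa-1}$ experts.

Each expert maintains the set $W$ of policies that agree with all its earlier recommendations. In round $t$, call an action *available* if some policy in $W$ chooses it on $x_t$. If the expert has an instruction for round $t$ whose action is available, it recommends that action. Otherwise it recommends the smallest available action, which we call the default. The set $W$ is never empty.

Fix the context sequence. We need two properties.

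First, every $\pi\in\Pi$ is reproduced by some expert. Follow the recommendations of $\pi$, and consider the rounds in which the default $b_t$ differs from $\pi(x_t)$. In each such round, some policy in $W$ chooses $b_t$ and agrees with $\pi$ on all earlier contexts. The pairs $(x_t,b_t)$ therefore form a chain. Since $\pi$ lies in none of its cliques, the chain can be extended by one more clique. So there are at most $\kappa-1$ such rounds, and instructions for these rounds reproduce $\pi$.

Second, viewed as policies on the context set $[T]$, the experts have chain length at most $\kappa$. Each expert agrees with some member of $\Pi$ on all of $x_1,\dots,x_T$. Replacing each witness by such a member turns a chain for the experts into a chain for $\Pi$.

Now run Algorithm 1 on the experts with the lazy choice of families. This requires only the recommendations made so far, and the proof of Theorem 1 does not require the experts to be distinct. The result follows from (2) with $\log N\le\kappa\log(KT+1)$. ∎

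### C.2 Proof of Corollary 5 (Applications)

**(a)** Let $m_t=\sum_iw_{t,i}m^i_t$, where
$$w_{t,i}\propto\exp\Big(-\tfrac12\sum_{s<t}\big(\ell_s(a_s)-m_s^i(a_s)\big)^2\Big).$$
The square loss on $[0,1]$ is $\frac12$-exp-concave. The standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Section 3.3) therefore gives, on every trajectory,
$$\sum_t\epsilon_t(a_t)^2\le\min_i\sum_t\big(\ell_t(a_t)-m^i_t(a_t)\big)^2+2\log M .$$
Substitute this into the second bound in (2).

**(b)** Take $m_t=\mathbf 1$. Then $\mathcal E_T=T$, and the first bound in (2) applies.

**(c)** The first claim follows from $\mathcal E_T\le KT$. For the second, we use the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2021).

Let $Q=\mathbb E\sum_t\big(1-q_t(\pi^\star(x_t))\big)$. The conditional mean of $z_t$ is at most
$$D\sum_aq_t(a)\big(1-q_t(a)\big)\le2D\big(1-q_t(\pi^\star(x_t))\big).$$
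Theorem 1 thus gives $\mathcal R_T\le61D+27\sqrt{DQ}$. Comparing with $\pi^\star$ gives $\mathcal R_T\ge\Delta Q-2C$. We may assume $\mathcal R_T\ge0$, and then
$$\mathcal R_T\le61D+27\sqrt{\frac{D(\mathcal R_T+2C)}\Delta}\le61D+\frac{\mathcal R_T}2+\frac{365D}\Delta+39\sqrt{\frac{DC}\Delta}.$$
Rearranging proves the claim. ∎
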